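# Completeness of Imperfect Singular Component Scores

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper concerns the singular component scores of a Hilbert-space-valued predictor when their number grows with the sample size $n$. The true scores leave a remainder of the predictor unaccounted for, and this remainder can carry almost all of the regression signal. We show that the estimated scores escape this defect when the response is infinite-dimensional, because their sampling error recovers the remainder. Under a moment and non-degeneracy condition, the first $n^{1/2}$ estimated singular vectors asymptotically span the predictor. If the predictor has a suitable Gaussian component independent of the response, the first $n^{1/3}$ estimated scores are already asymptotically sufficient, even for imperfectly observed responses. Neither order can be lowered. We also find the exact worst-case prediction rate of least squares on the estimated scores in Gaussian function-on-function regression. If the eigenvalues are of order $j^{-a}$ and the canonical correlations are at most $k^{-\gamma}/2$, this rate is minimax if and only if $\gamma\ge a/2$.

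## 1 Introduction

Regression with functional, density-valued or other infinite-dimensional predictors usually begins by reducing the predictor to a list of scores. Principal component (PC) scores are the standard choice, but they ignore the response. Singular component (SC) scores use the singular vectors of the cross-covariance operator instead. They were introduced for functional data by Yang et al. (2011) and used in additive regression by Park et al. (2018). Jeon and Van Bever (2022) extended them to general separable Hilbert spaces and imperfectly observed responses. Both regression theories keep the number of scores fixed and treat the estimated scores as proxies whose errors should be negligible. In finite dimensions the method is known as partial least squares singular value decomposition. Mergny and Zdeborová (2025) determined when it detects finitely many planted directions in a high-dimensional spiked model.

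To describe our question, let $X$ and $Y$ be centered random elements of separable Hilbert spaces, and let $\phi_r$ be the left singular vectors of their cross-covariance operator. Example A.3 of Jeon and Van Bever (2022) gives the expansion

$$X=\sum_r\theta_r\phi_r+R_X,\qquad\theta_r=\langle X,\phi_r\rangle.\tag{1.1}$$

The remainder $R_X$ is uncorrelated with $Y$. It is nevertheless relevant to prediction, because it is correlated with the scores. This is why partial least squares does not stop at its first direction (Helland (1988), Delaigle and Hall (2012), Babii et al. (2024)). No number of true SC scores removes $R_X$. We ask what becomes of it when a growing number $K$ of *estimated* scores is used.

We show that the estimated scores recover the remainder, and that this happens at two distinct thresholds. At $K\asymp n^{1/3}$, the estimated scores determine $X$ asymptotically, so no regression signal is lost. At $K\asymp n^{1/2}$, the estimated remainder itself vanishes. Both thresholds are sharp, and neither requires an eigenvalue gap or a decay rate. The effect is invisible to the usual consistency theory: the estimated singular subspace can converge to the true one while the estimated scores are sufficient and the true scores are not. To our knowledge, these are the first such results for SC scores.

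The reason is that the sampling error of the cross-covariance operator acts as a random sketch of the covariance of $X$. This resembles the randomized range finder of Halko et al. (2011), extended to Hilbert-Schmidt operators by Boullé and Townsend (2023). Those analyses use test vectors independent of the data. Here the responses play the role of test vectors, and they depend on $X$. Moreover, the sketch is added to a signal that may be much larger, and only $K$ of up to $n-1$ singular vectors are kept.

The rest of the paper proceeds as follows. Section 2 defines the scores and the measures of loss. Sections 3 and 4 give non-asymptotic and asymptotic properties, Section 5 treats linear regression, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Singular component scores and measures of loss

### 2.1 Definitions

Let $X\in\mathbb H_*$ and $Y\in\mathbb H$ be centered and square integrable. We write $(x\otimes y)v=\langle y,v\rangle x$ and $C_{XY}=\mathrm E(X\otimes Y)$, with adjoint $C_{YX}$. Let $C$ and $C_Y$ be the covariance operators of $X$ and $Y$. We assume that $\mathbb H_*$ is infinite-dimensional and that $C$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and orthonormal eigenvectors $\psi_j$.

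Let $(X^i,Y^i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$. We observe $X^i$ and a proxy $\tilde Y^i$, which equals $Y^i$ except under condition (B) below. Put

$$M=\frac1{n-1}\sum_{i=1}^n(X^i-\bar X)\otimes(\tilde Y^i-\bar{\tilde Y}).$$

Let $\hat\phi_1,\hat\phi_2,\dots$ be the left singular vectors of $M$ in decreasing order of singular value, with ties broken by any measurable rule. Let $\hat P_K$ be the orthogonal projection onto the span of the first $K$ of them, or onto the range of $M$ if its rank is less than $K$. Given the data, the estimated scores $\langle X-\bar X,\hat\phi_r\rangle$, $r\le K$, carry the same information as $\hat P_KX$.

For an orthogonal projection $P$, define

$$\begin{aligned}
\Delta(P)&=\sup\{\operatorname{Var}\langle X,u\rangle:\|u\|\le1,\ Pu=0\},\\
D(P)&=\sup_{\|\beta\|\le1}\ \inf_{\phi\in\operatorname{Im}P}\operatorname{Var}\langle X,\beta-\phi\rangle,\\
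\mathcal L(P)&=\mathrm E\|\mathrm E(Y|X)-\mathrm E(Y|PX)\|^2 .
\end{aligned}$$

Thus $\Delta$ measures the remainder, $D$ measures the part of $X$ that cannot be predicted linearly from the scores, and $\mathcal L$ is the regression signal lost. All three decrease as the range of $P$ grows. For random $P$, they refer to a new pair $(X,Y)$ independent of the data.

**Proposition 1.** *Let $P$ have rank $K<\infty$. Then*

*(i) $\lambda_{K+1}\le D(P)\le\Delta(P)\le\mathrm E\|(I-P)X\|^2\le\sum_j\min\{\lambda_j,\Delta(P)\}$;*

*(ii) for each $\varepsilon>0$, there is $\varepsilon'>0$, depending only on $\varepsilon$ and the law of $(X,Y)$, such that $D(P)\le\varepsilon'$ implies $\mathcal L(P)\le\varepsilon$;*

*(iii) if $\mathrm E(Y|X)=BX$ for a Hilbert-Schmidt operator $B$, then $\mathcal L(P)\le\|B\|_{\rm HS}^2D(P)$.*

### 2.2 Example of insufficient true scores

**Example 1.** Let $X$ be Gaussian and $Y=\langle X,\beta\rangle e_1+\epsilon$, where $e_1$ is a unit vector and $\epsilon$ is independent of $X$. Take $\beta$ proportional to $\psi_1/\lambda_1+\psi_\ell/\lambda_\ell$. There is only one true score, and $\phi_1\propto C\beta\propto\psi_1+\psi_\ell$. The fraction of the variance of $\mathrm E(Y|X)$ that it explains is

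$$\frac{\langle C^2\beta,\beta\rangle^2}{\langle C\beta,\beta\rangle\langle C^3\beta,\beta\rangle}=\frac{4\lambda_1\lambda_\ell}{(\lambda_1+\lambda_\ell)^2},$$

which is arbitrarily small for large $\ell$. If $\epsilon$ is a multiple of $e_1$, there is also only one estimated singular vector, and it converges to $\pm\phi_1$. Hence some condition on the dimension of the response is needed below. ∎

## 3 Non-asymptotic properties of estimated scores

### 3.1 Size of the remainder

We first bound $\Delta(\hat P_K)$ under the following condition.

**Condition (A).** There is $\kappa\ge1$ such that, whenever $U=\langle X,u\rangle$ and $V=\langle Y,v\rangle$ have variance one,

- (A1) $\mathrm E(U^2V^2)\le\kappa$;
- (A2) $\mathrm E|UV-\mathrm E(UV)|\ge1/\kappa$.

Condition (A1) is a scale-free version of the moment condition in Proposition 2 of Jeon and Van Bever (2022). Condition (A2) says that every entry of $M$ has some sampling error. Both hold with an absolute constant for every jointly Gaussian pair, since the left side of (A2) is then a positive continuous function of the correlation in $[-1,1]$.

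They also hold for nonlinear, and in particular additive, models $Y=g(X)+\epsilon$ with centered $\epsilon$ independent of $X$. It suffices that the linear functionals of $X$, $g(X)$ and $\epsilon$ have uniformly bounded kurtosis, and that the covariance of $g(X)$ is at most a multiple of that of $\epsilon$. Indeed, conditioning on $X$ bounds the left side of (A2) below by $\frac12\mathrm E|U|\,\mathrm E|\langle\epsilon,v\rangle|$.

Let $C_0\preceq C$ be the covariance operator of the best linear predictor of $X$ from $Y$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Note that $\mu_k\le\lambda_k$. Define

$$\bar\lambda_J=\frac1J\sum_{j>J}\lambda_j,\qquad\bar\mu_J=\frac1J\sum_{j>J}\mu_j .$$

**Theorem 1.** *Assume condition (A) and let $\delta\in(0,1)$. There is $L=L(\kappa,\delta)$ such that, whenever $J\ge1$ and $\min\{K,n,\operatorname{rank}C_Y\}\ge LJ$,*

$$\Delta(\hat P_K)\le L\Big(\bar\lambda_J+\frac{n\,\mu_{J+1}}J\Big)$$

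*with probability at least $1-\delta$.*

The eigenvalues of $C_Y$ and the singular values of $C_{XY}$ do not enter the bound. If $C_{XY}$ has finite rank, as in Example 1, the second term vanishes for large $J$. For polynomially decaying $\lambda_j$, the estimated singular vectors then attain the order $\lambda_{K+1}$ of the true principal components, although all but finitely many of them estimate nothing.

### 3.2 Information in the scores

Far fewer scores are needed to make $D(\hat P_K)$ small. We prove this under a condition that leaves the law of the responses free.

**Condition (B).** $X^i=X_0^i+\eta^i$, where

- (B1) the $X_0^i$ are i.i.d. and centered, and the $\eta^i$ are i.i.d. centered Gaussian with covariance $C_\eta\succeq C/\kappa$ for some $\kappa\ge1$;
- (B2) $(\eta^i)_{i\le n}$ is independent of $(X_0^i,\tilde Y^i)_{i\le n}$.

Under (B), the symbols $C_0$, $\mu_k$ and $\bar\mu_J$ refer to the covariance of $X_0^i$. A jointly Gaussian pair whose canonical correlations are bounded away from one satisfies (B) with $X_0=\mathrm E(X|Y)$, and the two meanings of $C_0$ then agree.

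The proxies $\tilde Y^i$ may be dependent, and they need not be close to the $Y^i$. For example, they may be densities estimated from samples, or Riemannian logarithms taken at an estimated mean, as in Jeon and Van Bever (2022). The latter is allowed because $\hat P_K$ depends on the responses only through their Gram matrix.

Define $\omega_J>0$ by

$$\sum_j\log(1+\lambda_j/\omega_J)=J.$$

Dominated convergence gives $\omega_J=o(1/J)$. If $\lambda_j\asymp j^{-a}$ with $a>1$, then $\omega_J\asymp J^{-a}$.

**Theorem 2.** *Assume condition (B) and let $\delta\in(0,1)$. There is $L=L(\kappa,\delta)$ such that, whenever $J\ge1$, $K\ge LJ$ and the vectors $\tilde Y^i-\bar{\tilde Y}$ almost surely span at least $LJ$ dimensions,*

$$D(\hat P_K)\le L\Big(\omega_J+\sqrt{\omega_J\,n\bar\mu_J/J}\Big)$$

*with probability at least $1-\delta$.*

## 4 Asymptotic properties of estimated scores

### 4.1 Number of scores

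**Theorem 3.** *Let $K=K_n$.*

*(i) Assume (A) and that $C_Y$ has infinite rank. If $\liminf K/n^{1/2}>0$, then $\mathrm E\|(I-\hat P_K)X\|^2\to0$ and $\mathcal L(\hat P_K)\to0$ in probability.*

*(ii) Assume (B) with fixed $\kappa$, and that the centered proxies almost surely span at least $K$ dimensions. If $\liminf K/n^{1/3}>0$, then $D(\hat P_K)\to0$ and $\mathcal L(\hat P_K)\to0$ in probability.*

*(iii) For every sequence $K=o(n^{1/2})$, there is a fixed Gaussian law satisfying (A) and (B), with $C_Y$ of infinite rank, under which $\mathrm E\|(I-\hat P_K)X\|^2$ does not tend to zero in probability. For every sequence $K=o(n^{1/3})$, there is such a law under which $\mathcal L(\hat P_K)$ does not tend to zero in probability.*

The following heuristic, which is not used in the proofs, explains the two exponents. When the canonical correlations are of order one, sampling error tilts each of the last retained singular vectors toward a missing direction by about $(n\lambda_K)^{-1/2}$. The squared tilts add up to one when $K\approx n\lambda_K$. In a score, however, the tilt is magnified by $\lambda_K^{-1/2}$, because the missing direction has a much larger variance. The missing variable therefore becomes predictable when $K\approx n\lambda_K^2$. Since $\lambda_K=o(1/K)$, these relations give $n^{1/2}$ and $n^{1/3}$.

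### 4.2 Error rates

Fix $C$ with $\lambda_j\asymp j^{-a}$, $a>1$, and let $\mathbb H$ be infinite-dimensional. Write $C_0=C^{1/2}\Gamma C^{1/2}$ with $0\preceq\Gamma\preceq I$. The canonical correlations $r_1\ge r_2\ge\cdots$ are the approximation numbers of $\Gamma^{1/2}$.

For $\gamma\ge0$, let $\mathcal P_\gamma$ be the class of Gaussian laws with $X\sim N(0,C)$ and $Y=BX+\epsilon$, where $\epsilon\sim N(0,\Sigma)$ is independent of $X$, such that

$$\|B\|_{\rm HS}\le1,\qquad\operatorname{tr}\Sigma\le1,\qquad\operatorname{rank}C_Y=\infty,\qquad r_k\le k^{-\gamma}/2\ \text{ for all }k.$$

**Theorem 4.** *Let $K\to\infty$ with $K<n$. Uniformly over $\mathcal P_\gamma$,*

$$\Delta(\hat P_K)=O_p\Big(\min\Big\{1,K^{-a}\Big(1+\frac n{K^{1+2\gamma}}\Big)\Big\}\Big),\qquad
D(\hat P_K)=O_p\Big(\min\Big\{1,K^{-a}\Big(1+\frac n{K^{1+2\gamma}}\Big)^{1/2}\Big\}\Big).$$

*For each of the two bounds, there is a sequence of laws in $\mathcal P_\gamma$ under which the left side exceeds a positive constant times the stated rate with probability tending to one.*

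The next proposition shows that the estimated scores can be sufficient while the estimated subspace is still consistent. Let $P_K$ be the projection onto the first $K$ true singular vectors, and $P_\infty$ the projection onto the closed span of all of them.

**Proposition 2.** *There is a law in $\mathcal P_0$, with infinitely many true scores, such that $\mathcal L(P_\infty)>0$ and the following holds. If $K/n^{1/(2a+1)}\to\infty$ and $K/n^{1/(a+1)}\to0$, then $\|\hat P_K-P_K\|\to0$ and $\mathcal L(\hat P_K)\to0$ in probability.*

## 5 Case of linear regression

We now estimate $B$ for a law in $\mathcal P_\gamma$. We compute $\hat\phi_1,\dots,\hat\phi_K$ from one sample of size $n$, where $K\le n-2$. On a second independent sample of size $n$, we regress $Y$ on $\langle X,\hat\phi_1\rangle,\dots,\langle X,\hat\phi_K\rangle$ by least squares without intercept. Let $\hat B_K$ be the resulting operator, and let $\mathcal R_K$ be the expectation of $\|(\hat B_K-B)C^{1/2}\|_{\rm HS}^2$ given the first sample. This is the excess prediction risk. Put

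$$\varsigma=\min\Big\{\frac a{a+1},\ \frac{2a+2\gamma}{2a+2\gamma+3}\Big\}.$$

**Theorem 5.** *(i) For $K=\lceil n^{1-\varsigma}\rceil$, we have $\mathcal R_K=O_p(n^{-\varsigma})$ uniformly over $\mathcal P_\gamma$.*

*(ii) If $\gamma<a/2$, there are $c>0$ and a sequence of laws in $\mathcal P_\gamma$ under which $\min_{K\le n-2}\mathcal R_K\ge cn^{-\varsigma}$ with probability tending to one.*

*(iii) For every $\gamma$, least squares on PC scores attains the rate $n^{-a/(a+1)}$. There is $c>0$ such that every estimator $\hat B$ based on both samples has $\|(\hat B-B)C^{1/2}\|_{\rm HS}^2\ge cn^{-a/(a+1)}$ with probability at least $c$ under some law in $\mathcal P_\gamma$.*

Part (iii) is the familiar minimax rate of functional linear prediction (compare Cai and Yuan (2012)), and we include it as a benchmark. The three parts show that regression on estimated SC scores is rate-optimal exactly when $\gamma\ge a/2$. For $\gamma=0$, its rate is $n^{-2a/(2a+3)}$, against the optimal $n^{-2a/(2a+2)}$. Regression on the true SC scores is not even consistent, since Example 1 with small $\beta$ and suitable Gaussian $\epsilon$ belongs to every $\mathcal P_\gamma$.

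## 6 Conclusion

We showed that estimated SC scores are more than proxies for the true ones. For an infinite-dimensional response, their errors supply the part of the predictor that the true scores omit. We determined how many scores this takes and what it costs in linear regression.

Three limitations remain. We do not know whether (A) alone gives the threshold $n^{1/3}$. Theorem 5 uses sample splitting. Finally, sufficiency of the estimated scores does not imply that a nonlinear regression map is additive in them.

---

# Supplementary Material

For a bounded operator $T$, let $s_k(T)=\inf\{\|T-F\|:\operatorname{rank}F<k\}$. We use the standard inequalities $s_{k+l-1}(S+T)\le s_k(S)+s_l(T)$ and $s_{k+l-1}(ST)\le s_k(S)s_l(T)$. If $R$ is an orthogonal projection of corank $m$, then

$$s_{2m+1}(T)^2\le s_{m+1}(RT)^2\le\|RT\|_{\rm HS}^2/m.\tag{S.1}$$

Let $R_m$ and $R_m^0$ be the projections that remove the first $m$ eigenvectors of $C$ and of $C_0$, respectively. Note also that $\|(I-\hat P_K)M\|=s_{K+1}(M)$.

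## S.1 Some general lemmas

The first lemma bounds a leading singular subspace in terms of a matrix with one row removed. It needs no spectral gap. It rests on the classical fact that leading singular vectors maximize volume.

**Lemma S.1.** *Let $M$ have finite rank, let $u$ be a unit vector, and put $h=M^*u$ and $T=(I-u\otimes u)M$. Assume $s_K(T)>0$. Let $\mathcal V$ be the span of $K$ leading right singular vectors of $T$, and let $q=\max_{v\in\mathcal V\setminus\{0\}}\langle h,v\rangle/\|Tv\|$. Then the projection $P$ onto $K$ leading left singular vectors of $M$ satisfies $\|Pu\|^2\ge q^2/(1+q^2)$.*

*Proof.* We have $M^*M=T^*T+h\otimes h$. By interlacing, the determinant of the compression of a positive finite-rank operator to a $K$-dimensional subspace is at most the product of its $K$ largest eigenvalues.

Compress $T^*T$ to the leading right singular space of $M$. There the coordinates of $h$ are $s_k(M)\langle u,\hat\phi_k\rangle$, so the rank-one determinant formula gives

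$$(1-\|Pu\|^2)\prod_{k\le K}s_k(M)^2\le\prod_{k\le K}s_k(T)^2 .$$

Compressing $M^*M$ to $\mathcal V$ gives

$$(1+q^2)\prod_{k\le K}s_k(T)^2\le\prod_{k\le K}s_k(M)^2 .$$

Hence $(1-\|Pu\|^2)(1+q^2)\le1$. ∎

**Lemma S.2.** *Let $\xi$ be a Gaussian vector with any mean, whose covariance eigenvalues $\sigma_k^2$ satisfy $\sum_k\min\{\sigma_k^2,1\}\ge m$. Then $\mathrm P(\|\xi\|^2\le m/4)\le e^{-m/5}$.*

*Proof.* We have $\mathrm Ee^{-\|\xi\|^2/2}\le\prod_k(1+\sigma_k^2)^{-1/2}\le2^{-m/2}$. Markov's inequality bounds the probability by $e^{m/8}2^{-m/2}\le e^{-m/5}$. ∎

**Lemma S.3.** *The ellipsoid $\mathcal E=\{C^{1/2}v:\|v\|\le1\}$ contains a $\sqrt{2\omega_J}$-net with at most $e^{2J}$ points. Also, $\bar\lambda_m\le\omega_J$ for $m\ge2J$.*

*Proof.* Put $t=\omega_J$ and $H=\operatorname{span}\{\psi_j:\lambda_j>t\}$. Take a maximal $\sqrt t$-separated subset of $\mathcal E\cap H$. The balls in $H$ of radius $\sqrt t/2$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes bounds its size by

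$$\prod_{\lambda_j>t}3\sqrt{\lambda_j/t}\le\prod_j(1+\lambda_j/t)^2=e^{2J}.$$

The component of a point of $\mathcal E$ orthogonal to $H$ has norm at most $\sqrt t$, which proves the first claim.

Next, $\sum_j\min\{\lambda_j/t,1\}\le J/\log2\le2J$. Thus at most $2J$ eigenvalues exceed $t$, and the others sum to at most $2Jt$. This proves the second claim. ∎

## S.2 Specific lemmas

In this section, we assume (A) and put $Z=n^{-1/2}\sum_i(X^i\otimes Y^i-C_{XY})$. For bounded operators $S$ and $S'$, (A1) gives

$$\mathrm E\|SZS'^*\|_{\rm HS}^2\le\kappa\,\mathrm E\|SX\|^2\,\mathrm E\|S'Y\|^2.\tag{S.2}$$

Let $m\le n$, and let $W$ be a finite-rank operator on $\mathbb H$ such that $A=WC_YW^*$ satisfies $A\preceq I$ and $m\le\operatorname{tr}A\le4m$. Put $G=WZ^*$.

**Lemma S.4.** *There is $c_1=c_1(\kappa)\in(0,1]$ such that $\mathrm P(\|Gu\|^2\le c_1m)\le2e^{-c_1m}$ for each $u$ with $\langle Cu,u\rangle\ge1/4$.*

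*Proof.* Let $U,V$ be as in (A), let $\chi$ be the characteristic function of $UV$, and let $\Xi$ be the difference of two independent copies of $UV$. Then $\mathrm E\Xi^2\le2\kappa$ and $\mathrm E|\Xi|\ge1/\kappa$. For $b=4\kappa^2$, it follows that $\mathrm E(|\Xi|\,\mathrm I(|\Xi|\le b))\ge1/(2\kappa)$, and hence $\mathrm E(\Xi^2\mathrm I(|\Xi|\le b))\ge1/(4\kappa^2)$. Since $1-\cos x\ge x^2/4$ for $|x|\le1$,

$$|\chi(s)|^2=\mathrm E\cos(s\Xi)\le\exp\{-s^2/(16\kappa^2)\},\qquad|s|\le1/b.$$

Suppose first that $\langle Cu,u\rangle=1$. Let $g$ be an independent standard Gaussian vector on the range of $W$, and put $\vartheta=1/(256\kappa^4)$. Then

$$\mathrm E\exp(-\vartheta\|Gu\|^2/2)=\mathrm E\exp(\mathrm i\sqrt\vartheta\langle g,Gu\rangle).$$

Given $g$, the variable $\sqrt\vartheta\langle g,Gu\rangle$ is $(\vartheta\langle Ag,g\rangle/n)^{1/2}$ times a sum of $n$ independent centered copies of a product $UV$. This factor is at most $1/b$ when $\langle Ag,g\rangle\le16m$. With $\vartheta'=\vartheta/(16\kappa^2)$, we get

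$$\mathrm E\exp(-\vartheta\|Gu\|^2/2)\le\mathrm P(\langle Ag,g\rangle>16m)+\mathrm E\exp(-\vartheta'\langle Ag,g\rangle/2).$$

The first term is at most $e^{-2m}$, because $\mathrm E\exp(\langle Ag,g\rangle/4)\le e^{\operatorname{tr}A/2}\le e^{2m}$. The second equals $\det(I+\vartheta'A)^{-1/2}\le(1+\vartheta')^{-m/2}$. Their sum is at most $2e^{-2c_1m}$ for some $c_1(\kappa)\in(0,1]$. Markov's inequality gives $\mathrm P(\|Gu\|^2\le4c_1m)\le2e^{-c_1m}$, and rescaling $u$ completes the proof. ∎

The next lemma makes this bound uniform in $u$. Its proof averages over a Gaussian perturbation of $u$, an idea from the PAC-Bayesian arguments of Audibert and Catoni (2011) and Oliveira (2016).

**Lemma S.5.** *Let $\delta'\in(0,1)$ and $m=L_0J$, where the integer $L_0$ is large enough in terms of $\kappa$ and $\delta'$. With probability at least $1-2\delta'$, every $u$ with $\langle Cu,u\rangle\ge\bar\lambda_J\|u\|^2$ satisfies $\|Gu\|^2\ge c_1m\langle Cu,u\rangle/4$.*

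*Proof.* Put $t=\bar\lambda_J$ and $S=(C+t)^{-1/2}$. Then $\operatorname{tr}(SCS)\le J+J\bar\lambda_J/t=2J$. By (S.2), the event $\Omega_1=\{\|GS\|_{\rm HS}^2\le8\kappa Jm/\delta'\}$ has probability at least $1-\delta'$.

Fix $p$, and put $H_p=\operatorname{span}(\psi_1,\dots,\psi_p)$ and $s^2=c_1\delta'/(128\kappa J)$. Let $\pi$ be the centered Gaussian measure on $H_p$ with covariance $s^2S^2$. Define the random sets

$$\mathcal K=\{w:\langle Cw,w\rangle\le1/4,\ \|Gw\|^2\le c_1m/4\},\qquad\mathcal B=\{w:\langle Cw,w\rangle\ge1/4,\ \|Gw\|^2\le c_1m\}.$$

On $\Omega_1$, the $\pi$-means of $\langle Cw,w\rangle$ and $\|Gw\|^2$ are at most $1/64$ and $c_1m/16$. Hence $\pi(\mathcal K)\ge1/2$.

Call $u$ bad if $\langle Cu,u\rangle=1$, $t\|u\|^2<2$ and $\|Gu\|^2<c_1m/4$. If $u\in H_p$ is bad, then $u+\mathcal K\subset\mathcal B$. Since $\mathcal K$ is symmetric, averaging the density of $\pi$ at $u\pm w$ gives, on $\Omega_1$,

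$$\pi(\mathcal B)\ge\exp\{-\|S^{-1}u\|^2/(2s^2)\}\,\pi(\mathcal K)\ge\tfrac12\exp\{-3/(2s^2)\}.$$

Lemma S.4 and Fubini's theorem give $\mathrm E\pi(\mathcal B)\le2e^{-c_1m}$. The probability that $\Omega_1$ holds and $H_p$ contains a bad vector is therefore at most $4\exp\{3/(2s^2)-c_1m\}$. This is at most $\delta'$ for large $L_0$, because $1/s^2$ is a constant multiple of $J$.

These events increase with $p$. By continuity, if $\mathbb H_*$ contains a bad vector, then so does some $H_p$. The lemma follows. ∎

## S.3 Proof of Proposition 1

Let $\Pi$ be the projection onto the orthogonal complement of $C^{1/2}\operatorname{Im}P$. Then

$$D(P)=\|\Pi C^{1/2}\|^2=\|C^{1/2}\Pi\|^2=\sup\{\|x\|^2:x\in\mathcal E,\ Px=0\}.\tag{S.3}$$

Since $I-\Pi$ has rank $K$, we have $D(P)\ge\lambda_{K+1}$. Taking $\phi=P\beta$ gives $D(P)\le\Delta(P)$. The rest of (i) follows from $\Delta(P)=\|(I-P)C^{1/2}\|^2$ and $\mathrm E\|(I-P)X\|^2=\sum_j\|(I-P)C^{1/2}\psi_j\|^2$.

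Let $\check X$ be the best linear predictor of $X$ from $PX$. The covariance of $X-\check X$ is $C^{1/2}\Pi C^{1/2}$. This gives (iii), and also

$$\mathrm E\|X-\check X\|^2\le\sum_j\min\{\lambda_j,D(P)\},$$

which tends to zero with $D(P)$. For (ii), choose a Lipschitz map $g$ with $\mathrm E\|\mathrm E(Y|X)-g(X)\|^2\le\varepsilon/4$, and use $\mathcal L(P)\le\mathrm E\|\mathrm E(Y|X)-g(\check X)\|^2$. ∎

## S.4 Proof of Theorem 1

Put $\delta'=\delta/4$ and take $m=L_0J$ as in Lemma S.5. For large $L$, we have $K\ge12m$, $n\ge m$ and $\operatorname{rank}C_Y>4m$. Choose $\rho>0$ with $\operatorname{tr}\{C_Y(C_Y+\rho)^{-1}\}=4m$, and put $W_0=(C_Y+\rho)^{-1/2}$. Fewer than $8m$ eigenvalues of $C_Y$ exceed $\rho$, so $s_{8m+1}(W_0^{-1})\le\sqrt{2\rho}$.

The definition of $C_0$ gives $\langle C_{YX}u,v\rangle^2\le\langle C_0u,u\rangle\langle C_Yv,v\rangle$. Hence

$$\|W_0C_{YX}R_m^0\|^2\le\mu_{m+1}.\tag{S.4}$$

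We first bound the discarded singular values. Write

$$M'=\frac{n-1}nM=C_{XY}+n^{-1/2}Z-\bar X\otimes\bar Y.\tag{S.5}$$

By (S.1) and (S.2), $s_{2m+1}(ZW_0)^2\le4\kappa m\bar\lambda_m/\delta'$ with probability at least $1-\delta'$. By (S.4), $s_{m+1}(C_{XY}W_0)^2\le\mu_{m+1}$. The last term of (S.5) has rank at most one. On this event,

$$s_{K+1}(M')\le s_{3m+2}(M'W_0)\,s_{8m+1}(W_0^{-1})\le\sqrt{2\rho}\Big(\sqrt{\mu_{m+1}}+\sqrt{4\kappa m\bar\lambda_m/(n\delta')}\Big).\tag{S.6}$$

We next remove the leading part of the signal. The range of $W_0C_{YX}(I-R_m^0)$ has dimension at most $m$. The compression of $W_0C_YW_0\preceq I$ to its orthogonal complement thus has trace at least $3m$. Choose a finite-rank projection $\Pi$ onto a subspace of this complement for which the trace is still at least $m$, and put $W=\Pi W_0$. Then $W$ meets the requirements of Section S.2, with $\|W\|^2\le1/\rho$ and $\|WC_{YX}\|^2\le\mu_{m+1}$.

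Let $S=(C+\bar\lambda_J)^{-1/2}$. The Cauchy-Schwarz and Markov inequalities give

$$\sqrt n\,\|W\bar Y\|\,\|S\bar X\|\le\sqrt{8mJ/n}\,/\delta'\tag{S.7}$$

with probability at least $1-\delta'$. Suppose that (S.6), (S.7) and the conclusion of Lemma S.5 all hold, which has probability at least $1-\delta$.

Let $u$ be a unit vector with $\hat P_Ku=0$ and $\langle Cu,u\rangle\ge\bar\lambda_J$. By (S.5),

$$Gu=\sqrt n\,WM'^*u-\sqrt n\,WC_{YX}u+\sqrt n\,\langle\bar X,u\rangle W\bar Y .$$

The left side has norm at least $\frac12(c_1m\langle Cu,u\rangle)^{1/2}$. Since $\|S^{-1}u\|^2\le2\langle Cu,u\rangle$, the last term has norm at most half of this quantity when $n\ge256J/(c_1\delta'^2)$. Also, $\|M'^*u\|\le s_{K+1}(M')$. Therefore

$$\tfrac14(c_1m\langle Cu,u\rangle)^{1/2}\le(1+\sqrt2)\sqrt{n\mu_{m+1}}+\sqrt{8\kappa m\bar\lambda_m/\delta'} .$$

Squaring and using $m\ge J$ proves the theorem. ∎

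## S.5 Proof of Theorem 2

Let $m=L_0J$, where $L_0\ge2$ is an integer large enough that $e^{2J-m/5}\le\delta/3$ for all $J\ge1$. By monotonicity, we may take $K=6m$.

Put $N=n-1$, and let $O$ be an $N\times n$ matrix whose rows are orthonormal and sum to zero. Define $\mathbf Xu=N^{-1/2}O(\langle X^i,u\rangle)_{i\le n}$. Define $\mathbf X_0$, $\mathbf E$ and $\mathbf Y$ in the same way from $X_0^i$, $\eta^i$ and $\tilde Y^i$. Then $M=\mathbf X^*\mathbf Y$ and $\mathbf X=\mathbf X_0+\mathbf E$.

We replace $\mathbb H$ by the span of the centered proxies, whose dimension exceeds $5m$. Let $\hat\tau_k$ be the eigenvalues of $\mathbf Y^*\mathbf Y$ in decreasing order. Choose $\rho>0$ so that the numbers $a_k=\hat\tau_k/(\hat\tau_k+\rho)$ sum to $5m$, and put $\|v\|_\rho^2=\|\mathbf Yv\|^2+\rho\|v\|^2$.

*Step 1: a subspace on which $M$ is small.* Put

$$\nu_1^2=3\bar\mu_m/\delta,\qquad\nu_2^2=15m\bar\lambda_m/(N\delta),\qquad\nu=\nu_1+\nu_2,\qquad W=(\mathbf Y^*\mathbf Y+\rho)^{-1/2}.$$

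We have $\mathrm E\|R_m^0\mathbf X_0^*\|_{\rm HS}^2=m\bar\mu_m$. By (B2) and $C_\eta\preceq C$, we also have $\mathrm E\|R_m\mathbf E^*\mathbf YW\|_{\rm HS}^2\le5m\cdot m\bar\lambda_m/N$. By (S.1), the event

$$\Omega=\{s_{2m+1}(\mathbf X_0^*)\le\nu_1,\ s_{2m+1}(\mathbf E^*\mathbf YW)\le\nu_2\}$$

has probability at least $1-2\delta/3$. On $\Omega$, there is a subspace $\mathcal N\subset\mathbb H$ of codimension at most $4m$ on which $\|Mv\|\le\nu_1\|\mathbf Yv\|+\nu_2\|v\|_\rho$. Consequently,

$$\|Mv\|\le\min\{\nu\|v\|_\rho,\ \nu\|\mathbf Yv\|+\nu_2\sqrt\rho\,\|v\|\},\qquad v\in\mathcal N.\tag{S.8}$$

*Step 2: a fixed direction.* Fix a nonzero $x\in\mathcal E$. Put $u=x/\|x\|$ and $\alpha=\|x\|\{m/(16\kappa N)\}^{1/2}$. We claim that

$$\mathrm P\Big(\Omega\cap\Big\{\|\hat P_Ku\|<\tfrac14\min(1,\alpha/\nu)\Big\}\Big)\le e^{-m/5}\qquad\text{if }\alpha\ge4\nu_2.\tag{S.9}$$

Since $x\otimes x\preceq C\preceq\kappa C_\eta$, we may represent $\eta^i$ as $\eta'^i+\kappa^{-1/2}\xi_ix$, where the $\xi_i$ are standard normal and independent of everything else. Then $T=(I-u\otimes u)M$ does not involve the $\xi_i$, and

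$$h=M^*u=h'+(\kappa N)^{-1/2}\|x\|\,\mathbf Y^*\xi,$$

where $\xi=O(\xi_i)_{i\le n}\sim N(0,I_N)$ is independent of $(T,h',\mathbf Y)$.

We define a Euclidean space $(\mathcal V,|\cdot|)$, depending only on $T$ and $\mathbf Y$, in two cases.

- (a) If $s_K(T)>2\nu_2\sqrt\rho$, let $\mathcal V$ be the span of $K$ leading right singular vectors of $T$, and let $|v|=\|Tv\|$.
- (b) Otherwise, let $\mathcal V=\mathbb H$ and $|v|^2=\|Tv\|^2+\nu^2\rho\|v\|^2$.

Let $q=\max\{\langle h,v\rangle:v\in\mathcal V,|v|=1\}$, and let $b_k$ be the singular values of $\mathbf Y:(\mathcal V,|\cdot|)\to\mathbb R^N$. We show that, on $\Omega$,

$$\sum_k\min\{4\nu^2b_k^2,1\}\ge m.\tag{S.10}$$

In case (a), let $v\in\mathcal V\cap\mathcal N$, a space of dimension at least $2m$. By (S.8), $\|Tv\|\le\|Mv\|\le\nu\|\mathbf Yv\|+\|Tv\|/2$. Thus $b_{2m}\ge1/(2\nu)$.

In case (b), (S.8) gives $|v|^2\le2\nu^2\|v\|_\rho^2$ on $\mathcal N$. The span of the first $k+4m$ eigenvectors of $\mathbf Y^*\mathbf Y$ meets $\mathcal N$ in dimension at least $k$, and $\|\mathbf Yv\|^2\ge a_{k+4m}\|v\|_\rho^2$ on it. Thus $2\nu^2b_k^2\ge a_{k+4m}$, and these lower bounds sum to at least $m$. This proves (S.10).

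Given $(T,h',\mathbf Y)$, the variable $q$ is the norm of a Gaussian vector with covariance eigenvalues $\|x\|^2b_k^2/(\kappa N)$. The event (S.10) is determined by $(T,\mathbf Y)$. By Lemma S.2, the probability that (S.10) holds and $q\le\alpha/\nu$ is at most $e^{-m/5}$.

Suppose that $q>\alpha/\nu$. In case (a), Lemma S.1 gives $\|\hat P_Ku\|\ge q/(1+q)$. In case (b), take $v$ with $|v|=1$ and $\langle h,v\rangle=q$. Then $\|Mv\|\le q+1$ and $\|v\|\le1/(\nu\sqrt\rho)$. Since $M-T$ has rank at most one, $s_{K+1}(M)\le s_K(T)\le2\nu_2\sqrt\rho$. Therefore

$$(q+1)\|\hat P_Ku\|\ge\langle u,\hat P_KMv\rangle\ge q-s_{K+1}(M)\|v\|\ge q-2\nu_2/\nu\ge q/2,$$

where the last step uses $\alpha\ge4\nu_2$. In both cases $\|\hat P_Ku\|\ge\frac14\min(1,q)$, which proves (S.9).

*Step 3: all directions.* Put $\varepsilon=\sqrt{2\omega_J}$ and take the net of Lemma S.3. With probability at least $1-\delta$, the event $\Omega$ holds and the inequality in (S.9) fails at every net point with $\alpha\ge4\nu_2$.

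Let $x^*\in\mathcal E$ satisfy $\hat P_Kx^*=0$, and let $x$ be a net point within $\varepsilon$ of it. Then $\|\hat P_Kx\|\le\varepsilon$. Hence either $\alpha<4\nu_2$ or $\|x\|\min(1,\alpha/\nu)\le4\varepsilon$. This gives

$$\|x\|^2\le\max\Big\{256\kappa N\nu_2^2/m,\ 16\varepsilon^2,\ 16\varepsilon\nu\sqrt{\kappa N/m}\Big\}.$$

By Lemma S.3, $N\nu_2^2/m\le15\omega_J/\delta$. Also, $N\nu_1^2/m\le3n\bar\mu_J/(J\delta)$. The theorem now follows from $\|x^*\|\le\|x\|+\varepsilon$ and (S.3). ∎

## S.6 Laws for the lower bounds

Assume that $\lambda_j\ge cj^{-a}$ for some $c,a>0$, and put $r_k=k^{-\gamma}/2$. For an odd $\ell$ with $\lambda_\ell\le\lambda_1/4$, define

$$u_0=\frac{\lambda_\ell^{-1/2}\psi_\ell-\lambda_1^{-1/2}\psi_1}{\sqrt2},\qquad u_2=\frac{\lambda_\ell^{-1/2}\psi_\ell+\lambda_1^{-1/2}\psi_1}{\sqrt2},\qquad u_k=\lambda_{2k}^{-1/2}\psi_{2k}\quad(k\ge1,\ k\ne2).$$

For $X\sim N(0,C)$, the variables $U_k=\langle X,u_k\rangle$ are independent standard normal. Let $\zeta_k$ be further independent standard normal variables, and let $(e_k)$ be orthonormal in $\mathbb H$. Put

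$$V_k=r_kU_k+\sqrt{1-r_k^2}\,\zeta_k,\qquad Y=\sum_{k\ge1}\sqrt{\tau_k}\,V_ke_k,$$

where $\tau_1=c_0$ and $\tau_k=c_0(\lambda_\ell/\lambda_1)e^{-k^2}$ for $k\ge2$. Call this law $\mathbb P_\ell$.

Its canonical correlations are the $r_k$, and $\|B\|_{\rm HS}^2=\sum_k\tau_kr_k^2\|u_k\|^2$, with $\|u_2\|^2\le1/\lambda_\ell$. We can thus choose $c_0$, depending only on $C$, so that $\|B\|_{\rm HS}\le1$ and $3c_0/4\le\operatorname{tr}\Sigma\le1$ for all $\ell$. Conditions (A) and (B) hold, and $\mathbb P_\ell\in\mathcal P_\gamma$ when $\lambda_j\asymp j^{-a}$.

**Lemma S.6.** *There is an absolute constant $L_1$ with the following property. Put $\varrho_n=L_1\sqrt{K/n}/r_K$, and suppose that $K\to\infty$, $\ell\le2K$ and $\varrho_n\le1$. Then the following hold with $\mathbb P_\ell$-probability tending to one:*

*(i) if $\lambda_\ell\le\lambda_{2K}/(4\varrho_n^2)$, then $\Delta(\hat P_K)\ge\lambda_\ell/4$;*

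*(ii) if $\lambda_\ell\le\lambda_{2K}/(8\varrho_n)$, then $D(\hat P_K)\ge\lambda_\ell/16$ and $\mathcal L(\hat P_K)\ge\tau_2r_2^2/16$.*

*Proof.* Let $\hat\Gamma_{jk}$ be the sample covariance of $U_j$ and $V_k$. Its mean is $r_k\mathrm I(j=k)$. Let $Q$ be the projection onto the closed span of $\{e_k:k>K\}$, and put $\varepsilon=\varrho_nr_K/4$. With probability tending to one,

$$\big\|(\hat\Gamma_{jk}-\mathrm E\hat\Gamma_{jk})_{0\le j\le K,\,1\le k\le K}\big\|\le\varepsilon,\qquad\sum_{j=0}^K\sum_{k>K}\tau_k\hat\Gamma_{jk}^2\le\varepsilon^2\tau_K,\qquad\|MQ\|\le\tfrac14r_K\sqrt{\lambda_{2K}\tau_K}.\tag{S.11}$$

The first bound uses the following fact: the sample covariance of a $p$-dimensional Gaussian vector, with $N\ge p$ degrees of freedom, has operator norm error at most an absolute constant times $\|\operatorname{Cov}\|\sqrt{p/N}$ with probability at least $1-2e^{-p}$ (Vershynin (2018), Theorem 4.6.1). We apply it with $p=2K+1$ and $\|\operatorname{Cov}\|\le2$, and this determines $L_1$. The other two bounds follow from Markov's inequality. Indeed, $\sum_{k>K}\tau_k\le e^{-2K}\tau_K$, so the double sum has mean at most $(K+1)e^{-2K}\tau_K/(n-1)$, and

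$$\mathrm E\|MQ\|\le e^{-K}(\tau_K\operatorname{tr}C)^{1/2}.\tag{S.12}$$

For $w\in\mathbb H$, put $y=(\sqrt{\tau_k}\langle w,e_k\rangle)_{k\le K}$. For $\phi\in\mathbb H_*$, put $\|\phi\|_K^2=\sum_{j\le2K}\langle\phi,\psi_j\rangle^2/\lambda_j$. Then

$$\sum_{j=0}^K\langle u_j,\phi\rangle^2\le\|\phi\|_K^2\le\min\{\|\phi\|^2/\lambda_{2K},\ \|C^{1/2}\phi\|^2/\lambda_{2K}^2\}.\tag{S.13}$$

Since $\langle u_j,Mw\rangle=\sum_k\hat\Gamma_{jk}\sqrt{\tau_k}\langle w,e_k\rangle$, (S.11) shows that the vector $(\langle u_j,Mw\rangle)_{j=0}^K$ is within $\varepsilon\|y\|+\varepsilon\sqrt{\tau_K}\|Qw\|$ of $(0,r_1y_1,\dots,r_Ky_K)$. Applying this to $w\in\operatorname{span}(e_1,\dots,e_K)$ and using (S.13) gives

$$s_K(M)\ge\tfrac12r_K\sqrt{\lambda_{2K}\tau_K}\ge2\|MQ\|.$$

Each $\phi\in\operatorname{Im}\hat P_K$ equals $Mw$ for some $w$ in the leading right singular space of $M$. Such a $w$ equals $M^*z$ with $\|z\|\le\|w\|/s_K(M)$. Hence $\|Qw\|\le\|w\|/2$, and so $\|Qw\|\le\|(I-Q)w\|\le\|y\|/\sqrt{\tau_K}$. The distance above is therefore at most $2\varepsilon\|y\|\le r_K\|y\|/2$. It follows that

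$$\|\phi\|_K\ge r_K\|y\|/2,\qquad|\langle u_0,\phi\rangle|\le2\varepsilon\|y\|\le\varrho_n\|\phi\|_K.\tag{S.14}$$

We note that $\|u_0\|^2\ge1/(2\lambda_\ell)$, $\|C^{-1/2}u_0\|\le1/\lambda_\ell$ and $\langle u_0,u_2\rangle\ge3/(8\lambda_\ell)$.

In case (i), (S.13) and (S.14) give $\|\hat P_Ku_0\|^2\le1/(4\lambda_\ell)$. Thus $\Delta(\hat P_K)\ge\|(I-\hat P_K)u_0\|^2/\|C^{-1/2}u_0\|^2\ge\lambda_\ell/4$.

In case (ii), let $\phi\in\operatorname{Im}\hat P_K$ minimize $\|C^{1/2}(u_2-\phi)\|$. Then $\|C^{1/2}\phi\|\le\|C^{1/2}u_2\|=1$, so $|\langle u_0,\phi\rangle|\le1/(8\lambda_\ell)$. Therefore

$$\|C^{1/2}(u_2-\phi)\|\ge\langle u_0,u_2-\phi\rangle/\|C^{-1/2}u_0\|\ge1/4.\tag{S.15}$$

The bound on $D$ follows from $\|u_2\|^2\le1/\lambda_\ell$. The bound on $\mathcal L$ follows from $\langle BX,e_2\rangle=\sqrt{\tau_2}\,r_2U_2$, since conditional expectations are linear for Gaussian laws. ∎

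## S.7 Proof of Theorem 3

For (i), apply Theorem 1 with $J=\lfloor\min(K,n^{1/2})/L\rfloor$. The bound tends to zero because $\mu_{J+1}\le\lambda_{J+1}=o(1/J)$. For (ii), apply Theorem 2 with $J=\lfloor\min(K,n^{1/3})/L\rfloor$ and use $\omega_J\bar\mu_J/J=o(J^{-3})$. Proposition 1 completes both parts.

For (iii), monotonicity lets us assume $K_n\to\infty$. Let $p=2$ for the first claim and $p=3$ for the second. Choose a subsequence $n_i$ with $K_{n_i}^p/n_i\le8^{-i}$, and set

$$\lambda_j=j^{-2}+\sum_i2^{-i}K_{n_i}^{-1}\,\mathrm I(j\le2K_{n_i}).$$

This sequence is decreasing and summable. Take $\gamma=0$ and a fixed admissible $\ell$. Along the subsequence, $\lambda_{2K}\ge2^{-i}/K$ and $\varrho_n\to0$. Hence $\lambda_{2K}/\varrho_n^2\to\infty$ if $p=2$, and $\lambda_{2K}/\varrho_n\to\infty$ if $p=3$. Lemma S.6 and Proposition 1(i) give the claims. ∎

## S.8 Proof of Theorem 4

Every law in $\mathcal P_\gamma$ satisfies (A) with an absolute constant and (B) with $\kappa=4/3$. Its centered responses almost surely span $n-1$ dimensions. Also, $\mu_{2k-1}\le r_k^2\lambda_k$, so $\mu_J$ and $\bar\mu_J$ are $O(J^{-a-2\gamma})$. The upper bounds follow from Theorems 1 and 2 with $J=\lfloor K/L\rfloor$, together with $D\le\Delta\le\lambda_1$.

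For the lower bounds, put $t=\lambda_{2K}/(4\varrho_n^2)$ for $\Delta$, and $t=\lambda_{2K}/(8\varrho_n)$ for $D$. If $t<\lambda_{2K-1}$, then $n/K^{1+2\gamma}$ is bounded by a constant, and the bound $\lambda_{K+1}$ of Proposition 1 suffices.

Otherwise, $\varrho_n\le1$. Let $\ell$ be the smallest odd integer with $\lambda_\ell\le\min\{t,\lambda_1/4\}$. For large $K$, we have $\ell\le2K$, and $\lambda_\ell\asymp\min\{t,1\}$ because $\lambda_\ell\asymp\lambda_{\ell-2}$. Lemma S.6 gives the result. ∎

## S.9 Proof of Proposition 2

Take $\mathbb P_\ell$ with $\gamma=0$ and fixed $\ell$. We have $C_{XY}e_k=\sqrt{\tau_k}\,r_kCu_k$, and these vectors are mutually orthogonal. Thus the true singular vectors are the normalized $Cu_k$, $k\ge1$. Their singular values decrease strictly to zero for $k\ge3$, so $\operatorname{Im}P_K=\operatorname{span}\{Cu_k:1\le k\le K\}$ for large $K$.

All of them are orthogonal to $u_0$. Hence (S.15) holds for every $\phi\in\operatorname{Im}P_\infty$, and $\mathcal L(P_\infty)>0$. Theorem 4 and Proposition 1 give $\mathcal L(\hat P_K)\to0$.

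Let $\hat c_k$ be the sample covariance of $X$ and $V_k$, so that $\mathrm E\|\hat c_k-r_kCu_k\|^2\le3\operatorname{tr}C/(n-1)$. For $\phi=Mw\in\operatorname{Im}\hat P_K$ as in the proof of Lemma S.6,

$$\phi-\sum_{k\le K}y_kr_kCu_k=\sum_{k\le K}y_k(\hat c_k-r_kCu_k)+MQw .$$

By (S.12), the right side has norm $O_p(\sqrt{K/n}+e^{-K})\|y\|$, uniformly in $\phi$. By (S.13) and (S.14), $\|\phi\|\ge\sqrt{\lambda_{2K}}\,\|y\|/4$. Since $K/(n\lambda_{2K})\to0$, we get $\|(I-P_K)\hat P_K\|\to0$. The two projections have the same rank, so $\|\hat P_K-P_K\|\to0$. ∎

## S.10 Proof of Theorem 5

The operator $M$ has rank $n-1$ almost surely. Given the first sample, $Y-\mathrm E(Y|\hat P_KX)$ is Gaussian and independent of the $K$ scores, and its covariance has trace $\mathcal L(\hat P_K)+\operatorname{tr}\Sigma$. The inverse of a standard $K$-dimensional Wishart matrix with $n$ degrees of freedom has expected trace $K/(n-K-1)$. Hence

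$$\mathcal R_K=\mathcal L(\hat P_K)+\{\mathcal L(\hat P_K)+\operatorname{tr}\Sigma\}\frac K{n-K-1}.\tag{S.16}$$

For (i), the choice of $K$ gives $K^{a+1}\ge n$ and $K^{a+\gamma+3/2}\ge n^{3/2}$. Theorem 4 and Proposition 1(iii) then give $\mathcal L(\hat P_K)=O_p(K/n)$, and (S.16) proves the claim.

For (ii), put $K_*=\lceil n^{3/(2a+2\gamma+3)}\rceil$. At $K=K_*$, we have $\lambda_{2K}/(8\varrho_n)\asymp n^{-\varsigma}$. This exceeds $\lambda_{2K-1}$ for large $n$, because $\gamma<a/2$. Choose $\ell$ as in Section S.8. Since $\tau_2\asymp\lambda_\ell$, Lemma S.6(ii) gives $\mathcal L(\hat P_{K_*})\ge cn^{-\varsigma}$ with probability tending to one. For $K\le K_*$, monotonicity gives $\mathcal R_K\ge\mathcal L(\hat P_{K_*})$. For $K>K_*$, (S.16) gives $\mathcal R_K\ge3c_0K_*/(4n)$. Both bounds are at least a constant times $n^{-\varsigma}$.

For (iii), put $k=\lceil n^{1/(a+1)}\rceil$. Formula (S.16) also applies to the first $k$ PC scores, for which $\mathcal L\le\lambda_{k+1}$. This gives the upper bound.

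For the lower bound, fix $\Sigma$ of infinite rank with $\operatorname{tr}\Sigma\le1$ and $\Sigma e_1=e_1/2$. Take $B=e_1\otimes\beta$ with $\beta=ck^{-1/2}\sum_{j=k+1}^{2k}\pm\psi_j$. For small $c$, all these laws belong to $\mathcal P_\gamma$. Changing one sign gives a Kullback-Leibler divergence of at most $8c^2n\lambda_k/k\le1$ for the $2n$ observations.

By Assouad's lemma (Tsybakov (2009), Theorem 2.12), the signs of $\langle\hat B\psi_j,e_1\rangle$, $k<j\le2k$, have an expected error fraction bounded below by an absolute constant under one of these laws. As the fraction is at most one, it exceeds half that constant with probability bounded away from zero. Each wrong sign adds at least $c^2\lambda_{2k}/k$ to the loss, which proves the claim. ∎

## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Annals of Statistics*, **39**, 2766-2794.

Babii, A., Carrasco, M. and Tsafack, I. (2024). Functional partial least-squares: Optimal rates and adaptation. arXiv:2402.11134.

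Boullé, N. and Townsend, A. (2023). Learning elliptic partial differential equations with randomized linear algebra. *Foundations of Computational Mathematics*, **23**, 709-739.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, **107**, 1201-1216.

Delaigle, A. and Hall, P. (2012). Methodology and theory for partial least squares applied to functional data. *Annals of Statistics*, **40**, 322-352.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, **53**, 217-288.

Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics - Simulation and Computation*, **17**, 581-607.

Jeon, J. M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

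Mergny, P. and Zdeborová, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. arXiv:2510.17561.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, **166**, 1175-1194.

Park, B. U., Chen, C.-J., Tao, W. and Müller, H.-G. (2018). Singular additive models for function to function regression. *Statistica Sinica*, **28**, 2497-2520.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, W., Müller, H.-G. and Stadtmüller, U. (2011). Functional singular component analysis. *Journal of the Royal Statistical Society: Series B*, **73**, 303-324.
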